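# A Converse to the Clarke–Barron Theorem: Rigidity of Asymptotically Least Favorable Priors

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a smooth parametric family, the Bayes risk of Jeffreys' prior under relative entropy loss comes within $o(1)$ of the minimax risk. Haussler asked what such asymptotically least favorable priors look like in more abstract families. We determine their local structure for every family on a finite alphabet, and for every compact subset of a smooth parametric model. Near most points, such a prior must look like the Jeffreys measure of a real analytic variety. If the minimax risk is $\frac s2\log n+O(1)$ and $s$ is not an integer, no such prior exists. We also show that an arbitrary prior obeys the Clarke–Barron expansion almost everywhere if and only if it is rectifiable.

**Index terms:** least favorable prior, Jeffreys' prior, minimax redundancy, relative entropy, channel capacity, learning curves, rectifiability, tangent measures

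## 1 Introduction

Let Nature draw $\theta\in\Theta$ from a prior $\mu$ and produce $n$ independent observations from $P_\theta$. A statistician who codes or predicts them with the mixture $P_{\mu,n}=\int P_\theta^n\,d\mu(\theta)$ has risk and Bayes risk
$$D_n(\theta)=D(P_\theta^n\|P_{\mu,n}),\qquad I_n(\mu)=\int D_n\,d\mu .$$
Haussler [9], extending [5, 7], proved in great generality that the minimax value $V_n$ of this game equals $\sup_\mu I_n(\mu)$. The best prior ordinarily changes with $n$. A single prior is *asymptotically least favorable* if $V_n$ is finite and $V_n-I_n(\mu)\to0$.

For smooth $d$-parameter families, Clarke and Barron [3, 4] showed that
$$D_n(\theta)=\frac d2\log\frac n{2\pi e}-\log w(\theta)+o(1),\tag{1}$$
where $w$ is the density of $\mu$ with respect to Jeffreys' measure. They deduced that Jeffreys' prior is asymptotically least favorable, as Bernardo [1] had proposed. There are extensions to the whole simplex [20] and to some nonregular models [8].

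For more general sets, Haussler and Opper [10] obtained the leading term $\frac s2\log n$, where the metric dimension $s$ need not be an integer. Mourtada [15] found the order of the minimax value for every subset of a Gaussian location model. Wu and Verdú [19] observed that the Gaussian estimation error of Cantor priors oscillates. At the end of [9], Haussler asks for the structure of asymptotically least favorable priors beyond the smooth case.

We show that the existence of such a prior forces smoothness. Let $\Theta$ be any Borel family on a finite alphabet, or any compact subset of a smooth model.

* An asymptotically least favorable prior, magnified by $\sqrt n$ at a typical point, approaches the surface measures of real analytic varieties. If $V_{2n}-V_n$ converges, its limit is $\frac d2\log2$ for an integer $d$. The varieties are then $d$-planes, and the prior gives asymptotically equal mass to most small Fisher ellipsoids, as Jeffreys' rule prescribes (Theorem 1).
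* For any prior and almost every $\theta$, if the risk of predicting the $n$th observation is asymptotic to $\lambda/n$, then $2\lambda$ is an integer. An expansion of the form (1) holds almost everywhere exactly when the prior is rectifiable (Theorem 2).

These are analogues for relative entropy of the theorems of Marstrand [13] and Preiss [16] on measures for which $\mu(B(x,r))/r^s$ converges. They are not direct consequences of those theorems, because $D_n$ is nonlinear in $\mu$ and the usual estimates relate it to masses of balls only up to constant factors.

The outline of the proof is that of Preiss (see also [6]): pass to tangent measures, confine them to a quadric, and prove that flatness at infinity implies flatness. Lemma 2 adapts an argument of Kirchheim and Preiss [11]. Preiss's moment identities are not available here. They are replaced by the trace inequality in Lemma 4 and the Hermite expansion argument in Lemma 3.

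## 2 Preliminary Definitions

Logarithms are natural, $B(x,r)$ is a closed ball, and $c,C$ are positive constants that may change from line to line. Let $\Theta\subseteq\mathbb R^k$ be a Borel set, and let $P_\theta$ have density $p_\theta$. We assume the following throughout.

**(A1)** $c|\theta-\eta|\le\|\sqrt{p_\theta}-\sqrt{p_\eta}\|_2\le C|\theta-\eta|$ on $\Theta$.

**(A2)** $\Theta$ is a disjoint union of countably many Borel *pieces*. Each piece lies in a compact subset of a $C^1$ submanifold, over which $\sqrt{p_\theta}$ extends to a $C^1$ family of root densities in $L^2$ with nonsingular Fisher information. On each piece, the mean and variance of $\log(p_\theta/p_\eta)$ under $P_\theta$ are at most $C|\theta-\eta|^2$.

These conditions hold for compact subsets of identifiable smooth models with the stated moment bounds. They also hold for every Borel family on a finite alphabet: take $\theta=\sqrt p$ and exhaust the open faces of the simplex by compact sets.

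Let $J_\theta$ be the Fisher form on the tangent space of the manifold, extended by the Euclidean form on the normal space. The *magnification* $\mu_{\theta,n}$ is the image of $\mu$ under
$$h_{\theta,n}(\eta)=\sqrt n\,J_\theta^{1/2}(\eta-\theta).$$
*Jeffreys' measure* $\mathcal J^d$ is the $d$-dimensional Hausdorff measure of the metric $2\|\sqrt{p_\theta}-\sqrt{p_\eta}\|_2$. On a smooth $d$-parameter family it is the Fisher volume. Euclidean Hausdorff measure is denoted by $\mathcal H^d$.

Next we define the limiting Gaussian game. A measure $\nu$ on $\mathbb R^k$ is *tempered* if, for some $A$, $\nu(B(0,R))\le AR^A$ for all $R\ge1$. Write $\nu_j\Rightarrow\nu$ for vague convergence with a common $A$. Let $\gamma_t$ be the $N(0,tI)$ density and $Z$ a standard normal vector, in the dimension required by the context. Put
$$u_t(x;\nu)=-E\log\int e^{(y-x)\cdot Z/\sqrt t-|y-x|^2/2t}\,d\nu(y)=-\gamma_t*\log(\gamma_t*\nu)(x)-\frac k2\log(2\pi et).$$
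Jensen's inequality, applied to the two expressions, gives
$$-k-\log\int e^{-|y-x|^2/4t}d\nu(y)\ \le\ u_t(x;\nu)\ \le\ 1-\log\nu(B(x,\sqrt t)).\tag{2}$$
If $\nu\ne0$ is tempered, then $|\log\gamma_t*\nu(y)|\le C(1+|y|^2)$, so $u_t$ extends to an entire function of $x$. By dominated convergence, $\nu_j\Rightarrow\nu\neq0$ implies locally uniform convergence of $u_t$ and its derivatives. If $\nu_j\Rightarrow0$, then $u_t\to+\infty$ by (2).

A nonzero tempered $\nu$ is an *equalizer* with *value* $v$ if $u_t(x;\nu)=v(t)$ for all $t>0$ and all $x\in\operatorname{supp}\nu$. We use three classes of equalizers.

* $\mathcal E$ consists of those with $0\in\operatorname{supp}\nu$ and $v(1)=0$.
* $\mathcal E_s\subseteq\mathcal E$ consists of those with $v(t)=-\frac s2\log t$.
* $\mathcal F_d\subseteq\mathcal E_d$ consists of the *flat* measures $(2\pi e)^{-d/2}\mathcal H^d|_T$, where $T$ is a $d$-dimensional subspace.

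Fix a metric for vague convergence, and let $\phi(\nu)$ be the distance from $\nu$ to $\mathcal F_d$. When $s$ is understood, put $\nu^{x,r}(B)=r^{-s}\nu(x+rB)$ and $\nu^r=\nu^{0,r}$. This operation preserves $\mathcal E_s$ when $x\in\operatorname{supp}\nu$.

For finite measures $\sigma,\tau$ on $\mathbb R^k$ and $R\ge1$,
$$\int\frac{\tau(B(\theta,Rr))}{\sigma(B(\theta,r))}\,d\sigma(\theta)\le C_kR^k\,\tau(\mathbb R^k).\tag{3}$$
Indeed, by Fubini's theorem it suffices to bound the $\sigma$-integral of $1/\sigma(B(\theta,r))$ over a ball of radius $Rr$. That ball is covered by $C_kR^k$ sets of diameter at most $r$, each contributing at most 1.

Finally we quote three standard results. A *tangent measure* of $\mu$ at $\theta$ is a nonzero vague limit of $a_j\mu(\theta+r_j\,\cdot)$ with $r_j\to0$. A measure is *$d$-rectifiable* if it is absolutely continuous with respect to $\mathcal H^d$ and is carried by countably many $C^1$ manifolds of dimension $d$.

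**(G1)** The common real zero set $S$ of a family of entire functions is a real analytic set. Its *regular* points, near which it is an analytic manifold, are dense in it. If $S$ has Hausdorff dimension $m$, then $\mathcal H^m$-almost every point is regular of dimension $m$ (see [2]).

**(G2)** Almost every point $\theta$ of a Borel set $K$ is a *density point*, meaning that $\mu(K\cap B(\theta,r))/\mu(B(\theta,r))\to1$. For $\mu$-almost every $\theta$, if $\nu$ is tangent to $\mu$ at $\theta$, then so is every tangent measure of $\nu$ at a point of its support [14, Corollary 2.14 and Theorem 14.16].

**(G3)** Suppose that $\mu(B(\theta,r))/r^d$ has positive lower limit and finite upper limit almost everywhere. Then $\mu$ is $d$-rectifiable if and only if, almost everywhere, all its tangent measures are multiples of Lebesgue measure on $d$-planes [14, Theorem 16.7].

## 3 Results

We begin by passing from the statistical game to the Gaussian one.

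**Lemma 1** *Let $\theta$ be a density point of its piece, $n_j\to\infty$, and $a_j\mu_{\theta,n_j}\Rightarrow\nu$. Let $\theta_j$ lie in the same piece, with $h_{\theta,n_j}(\theta_j)\to x$, and let $n_j/m_j\to t\in(0,\infty)$. Then $D_{m_j}(\theta_j)-\log a_j\to u_t(x;\nu)$, where the limit is $+\infty$ if $\nu=0$.*

Proof: Write $m=m_j$, take expectations under $P_{\theta_j}^m$, and let $\ell_\eta$ be the likelihood ratio of $P_\eta^m$ to $P^m_{\theta_j}$. The quantity in question is $-E\log\Lambda_j$, where $\Lambda_j=a_j\int\ell_\eta\,d\mu(\eta)$.

Distant parameters are handled by a standard argument (see [18]). Suppose that $B$ is at distance at least $\delta$ from $\theta_j$ and has diameter at most a sufficiently small multiple of $\delta$. By (A1) and the convexity of Hellinger balls, every mixture over $B$ is at Hellinger distance at least $c\delta$ from $P_{\theta_j}$. Conditioning on one observation at a time gives
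$$E\Big(\int_B\ell_\eta\, d\mu\Big)^{1/2}\le\mu(B)^{1/2}e^{-cm\delta^2}.$$
Each dyadic annulus splits into a bounded number of such sets, so
$$E\Big(\int_{|\eta-\theta_j|>R/\sqrt m}\ell_\eta\,d\mu\Big)^{1/2}\le C\sum_{i\ge0}\mu\big(B(\theta_j,2^{i+1}R/\sqrt m)\big)^{1/2}e^{-c4^iR^2}.\tag{4}$$
Hence the distant part of $\Lambda_j$ tends to zero in probability as $R\to\infty$, uniformly in $j$. Since $E\ell_\eta\le1$, we also have $\sup_jE\Lambda_j^{1/2}<\infty$. Thus $\log_+\Lambda_j$ is uniformly integrable.

Within distance $R/\sqrt m$, parameters outside the piece contribute $o(1)$ in mean, because $\theta$ is a density point. Inside the piece, $E|\ell_\eta-\ell_{\eta'}|\le C\sqrt m|\eta-\eta'|$, so the integral can be approximated uniformly by finite sums. Apply local asymptotic normality and Le Cam's third lemma to these sums [17, Theorem 7.2 and Example 6.7]. It follows that $\Lambda_j$ converges in law to
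$$\int e^{(y-x)\cdot Z/\sqrt t-|y-x|^2/2t}d\nu(y).$$

If $\nu=0$ we are done. Otherwise, for some $R$, the part of the piece within distance $R/\sqrt m$ has $a_j\mu$-mass at least $b>0$ for large $j$. By Jensen's inequality, $\log\Lambda_j$ is at least $\log b$ plus an average of $\log\ell_\eta$ over that set. This average has bounded second moment by (A2), so $\log_-\Lambda_j$ is also uniformly integrable. □

The next four lemmas concern only the Gaussian game.

**Lemma 2** *Let $\nu$ be an equalizer with support $S$ and value $v$. Then*
$$S=\{x:u_t(x;\nu)=v(t)\text{ for all }t>0\},$$
*so $S$ is real analytic. There are an integer $m$ and a constant $a>0$ such that $\nu=a\mathcal H^m|_S$ and $v(t)+\frac m2\log(2\pi et)\to-\log a$ as $t\to0$.*

Proof: Put $G(r)=e^{-v(r^2)}$. By (2), every ball of radius $r/2$ has mass at most $eG(r)$. Also $\int e^{-|y-x|^2/4r^2}d\nu\ge e^{-k}G(r)$ for $x\in S$. The first bound controls the tail of this integral. Hence, for some $A$ depending only on $k$,
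$$\nu(B(x,r))\le eG(r),\qquad\nu(B(x,Ar))\ge cG(r)\qquad(x\in S).\tag{5}$$
Covering a ball of positive mass gives $G(r)\ge cr^k$ for $r\le1$. Thus $v(t)\le C+\frac k2\log(1/t)$ for $t\le1$. If $x\notin S$, then (2) gives $u_t(x)\ge c/t-C$ for small $t$. This proves the description of $S$.

Choose a regular point of $S$, and let $m$ be the dimension there. Covering and packing a neighborhood of this point by balls, we obtain from (5) that $cr^m\le G(r)\le Cr^m$ for small $r$. By (5) again, $\nu(B(x,r))$ is comparable to $r^m$ for all $x\in S$ and small $r$. So $S$ has dimension $m$, and $\nu=g\,\mathcal H^m|_S$ with $g$ bounded above and below.

At a regular Lebesgue point $x$ we have $r^{-m}\nu(x+r\,\cdot)\Rightarrow g(x)\mathcal H^m|_{T_xS}$. Therefore $v(r^2)+\frac m2\log(2\pi er^2)\to-\log g(x)$. The left side does not depend on $x$, so $g$ is constant almost everywhere. □

We record four consequences.

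1. $\mathcal E_s$ is empty unless $s$ is an integer.
2. If $\nu\in\mathcal E_d$, then $\phi(\nu^{x,r})\to0$ as $r\to0$, for $\nu$-almost every $x$.
3. A member of $\mathcal E_d$ carried by a $d$-plane is flat, since an analytic subset of positive measure is the whole plane.
4. $\mathcal E$ and $\mathcal E_d$ are compact. Their members are uniformly tempered. A limit is nonzero because $u_1(0)=0$, and it satisfies $u_t(x)=u_t(0)$ on its support. By Lemma 2 that support contains 0.

The following lemma is the main step.

**Lemma 3** *If the support $S$ of $\nu\in\mathcal E_d$ lies within a bounded distance of a $d$-dimensional subspace $T$, then $\nu$ is flat.*

Proof: If $d=0$, letting $t\to\infty$ shows that $\nu$ has total mass 1. Each atom has mass 1 by Lemma 2, so $\nu$ is the unit mass at 0.

Let $d\ge1$. Multiply $\nu$ by $(2\pi e)^{d/2}$, so that $u_t=-\frac d2\log(2\pi et)$ on $S$. Write points as $(x,z)\in T\oplus T^\perp$. Let $\bar\nu$ and $\bar S$ be the projections of $\nu$ and $S$ to $T$, and put
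$$\rho_t=\gamma_t*\bar\nu-1,\qquad \epsilon(t)=\|\rho_t\|_\infty .$$

*Step 1: $\epsilon(t)=O(1/t)$.* By consequences 3 and 4, $\nu^{p,r}$ tends to Lebesgue measure on $T$ as $r\to\infty$, uniformly in $p\in S$. In particular, for large $r$, any point of $T$ at distance $r$ from a point of $\bar S$ is within $r/2$ of $\bar S$. Hence every point of $T$ is within a bounded distance of $\bar S$. The same uniform convergence now gives $\epsilon(t)\to0$.

For $y\in T$, let $\pi_y$ be the law of $z$ under the normalized measure $\gamma_t(y-x)\,d\nu(x,z)$, and let $\bar z_t(y)$ be its mean. Then
$$\gamma_t*\nu(y,\cdot)=(1+\rho_t(y))\,\gamma_t*\pi_y .$$
The equalizer condition at $(x,z)\in S$ therefore reads
$$\gamma_t*\log(1+\rho_t)(x)=\int\gamma_t(y-x)\,D\big(N(z,tI)\,\|\,\gamma_t*\pi_y\big)\,dy .$$

For a bounded variable $X$, $\log Ee^X=EX+\frac12\operatorname{Var}X+O(\|X\|_\infty^3)$. Apply this to $X=(z'-z)\cdot Z/\sqrt t-|z'-z|^2/2t$ with $z'\sim\pi_y$, and then average over $Z$. The divergence above equals $|z-\bar z_t(y)|^2/2t+O(t^{-3/2})$. Thus, uniformly on $S$,
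$$\rho_{2t}(x)=\frac1{2t}\,\gamma_t*|z-\bar z_t|^2(x)+O\big(t^{-3/2}+\epsilon(t)^2\big).\tag{6}$$
Since $|\nabla\rho_{2t}|\le C\epsilon(t)/\sqrt t$, we can pass from $\bar S$ to all of $T$ and obtain $\epsilon(2t)\le C/t+o(1)\epsilon(t)$. Iteration shows that $t\epsilon(t)$ is bounded for large $t$.

*Step 2: a limiting equation.* Let $r\to\infty$. Along a subsequence, the images of the vector measures $r^{-d}z\,d\nu$ under $(x,z)\mapsto x/r$ converge vaguely to $f(y)\,dy$, where $f:T\to T^\perp$ is bounded. Write $f_\tau=\gamma_\tau*f$. Then $\bar z_{\tau r^2}(ry)\to f_\tau(y)$ locally uniformly.

By Step 1 and the smoothing property of the heat kernel, we may also assume that $r^2\rho_{\tau r^2}(ry)\to\Psi_\tau(y)$ locally uniformly, where
$$|\Psi_\tau|\le C/\tau,\qquad\Psi_{\tau+\sigma}=\gamma_\sigma*\Psi_\tau .\tag{7}$$
Multiply (6) by $2t=2\tau r^2$ and hold $(x,z)$ fixed. In the limit,
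$$2\tau\Psi_{2\tau}(0)=\gamma_\tau*|z-f_\tau|^2(0)\qquad\text{for all }(x,z)\in S,\ \tau>0.\tag{8}$$
With $\tau=1$, this says that all the $z$ lie on a sphere. Move the origin of $T^\perp$ to its center, so that $|z|=R$ on $S$.

Now integrate (6), again multiplied by $2t$, against $r^{-d}\chi(x/r)\,d\nu$ for a test function $\chi$. In the limit we find, for almost every $y$ and all $\tau>0$,
$$2\tau\Psi_{2\tau}(y)=R^2-2f(y)\cdot f_{2\tau}(y)+\gamma_\tau*|f_\tau|^2(y).\tag{9}$$

*Step 3: we may assume that $f(\lambda y)=f(y)$ for all real $\lambda\ne0$.* By (9), each function $f\cdot f_\tau$ agrees almost everywhere with a real analytic function. If $f=0$ there is nothing to do. Otherwise choose $\tau_1,\dots,\tau_l$, with $l$ maximal, such that the Gram determinant $g$ of $f_{\tau_1},\dots,f_{\tau_l}$ is not identically zero.

Off the null set $\{g=0\}$, every $f_\tau(y)$ lies in the span of these $l$ vectors. So does $f(y)=\lim_{\tau\to0}f_\tau(y)$, almost everywhere. Cramer's rule now gives $f=F/g$ almost everywhere, with $F$ real analytic.

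Let $g_0$ be the lowest nonzero homogeneous term in the Taylor series of $g$ at 0. Since $|F|\le C|g|$, the series of $F$ has no terms of lower degree. Let $F_0$ be its term of the same degree. As $\lambda\to0$, $f(\lambda y)\to F_0(y)/g_0(y)$ boundedly and almost everywhere. This limit is invariant under all nonzero real dilations.

Conditions (7)–(9) are preserved when $f(y)$ and $\Psi_\tau(y)$ are replaced by $f(\lambda y)$ and $\lambda^2\Psi_{\lambda^2\tau}(\lambda y)$. They are also preserved in a subsequential limit. We may therefore replace $f$ by $F_0/g_0$.

*Step 4: $f$ is constant.* For bounded $b$, the function $\gamma_\sigma*b$ is entire and satisfies
$$|\gamma_\sigma*b(\zeta)|\le\|b\|_\infty e^{|\operatorname{Im}\zeta|^2/2\sigma}.$$
Put $N=\gamma_1*|f_1|^2$. By (9), for almost every unit vector $\omega$,
$$N(\lambda\omega)=2\Psi_2(\lambda\omega)-R^2+2f(\omega)\cdot f_2(\lambda\omega).$$
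This holds for real $\lambda$, and hence for complex $\lambda$. Since $\Psi_2=\gamma_\sigma*\Psi_{2-\sigma}$ for every $\sigma<2$, we get, for every $\delta>0$,
$$|N(\lambda\omega)|\le C_\delta\, e^{(1/4+\delta)|\lambda|^2}.\tag{10}$$
For $\sigma\ge1$ define
$$\Phi(\sigma)=E|f_1(\sqrt\sigma Z)|^2=\tfrac12E\big[N(\sqrt{\sigma-1}\,Z)+N(-\sqrt{\sigma-1}\,Z)\big].$$
The last integrand is entire in $\sigma$. By (10), $\Phi$ extends holomorphically to the disc $|\sigma-1|<2$.

Let $a_j$ be the squared norm of the degree $j$ component in the Hermite expansion of $f$. The dilation invariance of $f$ and Mehler's formula give
$$\Phi(\sigma)=H\Big(\frac\sigma{\sigma+1}\Big),\qquad H(\zeta)=\sum_ja_j\zeta^j .$$
The map $\sigma\mapsto\sigma/(\sigma+1)$ carries the disc $|\sigma-1|<2$ onto the half-plane $\operatorname{Re}\zeta<3/4$. So $H$ continues analytically from the unit disc to this half-plane. But $f$ is even, and therefore $H$ is even. Thus $H$ also continues to $\operatorname{Re}\zeta>-3/4$, and $H$ is entire.

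In particular $\sum4^ja_j<\infty$. Hence $f$ is the image of a function in $L^2(\gamma_1)$ under the Ornstein–Uhlenbeck semigroup at a positive time, and so has a continuous version. A continuous dilation invariant function is constant.

*Step 5.* Let $f\equiv z_0$. By (9), $2\tau\Psi_{2\tau}$ is the constant $R^2-|z_0|^2$. This is compatible with (7) only if $\Psi=0$. Now (8) gives $z=z_0$ throughout $S$. So $S$ lies in a $d$-plane, and $\nu$ is flat by consequence 3. □

**Lemma 4** *There is $\epsilon_0>0$, depending only on $k$ and $d$, such that every $\nu\in\mathcal E_d$ with $\liminf_{r\to\infty}\phi(\nu^r)\le\epsilon_0$ is flat.*

Proof: For $\lambda\in\mathcal E_d$, let $A(\lambda)$ be the Hessian of $u_1(\cdot\,;\lambda)$ at 0. Write $\Pi_T$ for orthogonal projection onto $T$. We claim that
$$\operatorname{tr}\big(\Pi_TA(\lambda)\big)\ge0\quad\text{for every $d$-dimensional subspace }T.\tag{11}$$
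Put $L_t=\log\gamma_t*\lambda$ and $U_t=\gamma_t*L_t$. The derivatives of $L_t$ are expressed by posterior moments and grow at most polynomially. So we may differentiate under the integral, and the heat equation gives
$$\partial_tU_t=\Delta U_t+\tfrac12\gamma_t*|\nabla L_t|^2 .$$
Let $\xi=-\nabla L_1(Z)$. Gaussian integration by parts gives $A(\lambda)=E[\xi Z^\top]$. Since $U_t(0)=-\frac{k-d}2\log t+\text{const}$, the last display at $t=1$ becomes
$$E|\xi|^2+(k-d)=2\operatorname{tr}A(\lambda).$$
Therefore $E|\xi-\Pi_{T^\perp}Z|^2=2\operatorname{tr}(\Pi_TA(\lambda))$, which proves (11).

If $\lambda$ is flat, $A(\lambda)$ is the projection onto its normal space. By compactness and continuity we can choose $\epsilon_0$ so that $\phi(\lambda)\le\epsilon_0$ has two consequences:

* $A(\lambda)$ has $k-d$ eigenvalues above $1/2$ and $d$ below $1/2$. Let $T$ be the spectral subspace of the latter.
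* Every unit vector of $T$ is within $1/(4d)$ of $\Pi_T(\operatorname{supp}\lambda)$.

Now take $r_j\to\infty$ with $\nu^{r_j}\to\lambda$ and $\phi(\lambda)\le\epsilon_0$, and write $A=A(\lambda)$. For $p\in\operatorname{supp}\nu$, Taylor's formula gives
$$0=2r_j^2\big[u_1(p/r_j;\nu^{r_j})-u_1(0;\nu^{r_j})\big]=b_j\cdot p+p^\top A(\nu^{r_j})p+O(|p|^3/r_j),$$
where $b_j$ does not depend on $p$. Hence the linear forms $b_j$ converge on the span of the support. For some $b$ we obtain
$$p^\top Ap+b\cdot p=0\qquad(p\in\operatorname{supp}\nu).\tag{12}$$
Rescaling gives $p^\top Ap=0$ on $\operatorname{supp}\lambda$. Consequently $x^\top Ax\le0$ for all $x\in\Pi_T(\operatorname{supp}\lambda)$.

Suppose $d\ge1$, and let $\alpha$ be the largest eigenvalue of $A|_T$. By (11), $\alpha\ge0$ and $\|A|_T\|\le d\alpha$. Choosing $x$ within $1/(4d)$ of a corresponding unit eigenvector gives
$$0\ge x^\top Ax\ge\alpha-\tfrac3{4d}\|A|_T\|\ge\alpha/4 .$$
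Thus $A|_T=0$.

With $p=(x,z)\in T\oplus T^\perp$, equation (12) now reads $z^\top Az+b\cdot z=-b\cdot x$. Its left side is bounded below. Rescaling gives $b\cdot x\le0$ on $\Pi_T(\operatorname{supp}\lambda)$, which forces $\Pi_Tb=0$. Hence $z$ is bounded on $\operatorname{supp}\nu$, and Lemma 3 applies. □

**Lemma 5** *For every $\epsilon>0$ there is $r\in(0,1)$ such that every $\nu\in\mathcal E_d$ satisfies*
$$\nu\{x\in B(0,1):\phi(\nu^{x,r})\ge\epsilon\}<\epsilon .$$

Proof: We may assume $\epsilon<\epsilon_0$. We first show that there is $\delta>0$ such that, on $\mathcal E_d$, the condition $\phi(\nu)<\delta$ implies $\phi(\nu^r)<\epsilon$ for all $r\le1$.

If not, take counterexamples $\nu_j$ with $\phi(\nu_j)\to0$, and let $r_j$ be the largest $r\le1$ with $\phi(\nu_j^r)\ge\epsilon$. Then $r_j\to0$. A limit $\lambda$ of $\nu_j^{r_j}$ has $\phi(\lambda)\ge\epsilon$, and $\phi(\lambda^r)\le\epsilon$ for all $r>1$. This contradicts Lemma 4.

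Suppose now that the lemma fails along $r_j\to0$ and $\nu_j\to\nu$. By consequence 2, we can fix $r_0$ so that the compact set
$$K(\nu)=\{x\in B(0,1)\cap\operatorname{supp}\nu:\phi(\nu^{x,r_0})\ge\delta\}$$
has $\nu$-measure less than $\epsilon$. Every limit of points of $K(\nu_j)$ belongs to $K(\nu)$, so $\limsup\nu_j(K(\nu_j))<\epsilon$. But once $r_j\le r_0$, the choice of $\delta$ shows that $K(\nu_j)$ contains every point of $B(0,1)\cap\operatorname{supp}\nu_j$ with $\phi(\nu_j^{x,r_j})\ge\epsilon$. This is a contradiction. □

We now return to the statistical game.

**Lemma 6** *Let $\mu$ be asymptotically least favorable, let $n_j\to\infty$, and let $A_j$ be Borel sets with $\mu(A_j)\ge\delta>0$. There are a point $\theta$ and a subsequence along which $\theta\in A_j$ and $e^{V_{n_j}}\mu_{\theta,n_j}\Rightarrow\nu\in\mathcal E$. Along this subsequence, the value of $\nu$ satisfies $v(t)=\lim(V_{m_j}-V_{n_j})$ whenever $n_j/m_j\to t$.*

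Proof: We first show that
$$\int|D_n-V_n|\,d\mu\to0 .\tag{13}$$
Let $g$ be the sign of $D_n-I_n(\mu)$, minus its mean. For $0<a\le1/2$, the measure $\mu'=(1+ag)\mu$ is a prior with $D(\mu'\|\mu)\le a^2$. By data processing,
$$V_n\ge I_n(\mu')=\int D_n\,d\mu'-D(P_{\mu',n}\|P_{\mu,n})\ge I_n(\mu)+a\int|D_n-I_n(\mu)|\,d\mu-a^2 .$$
Letting $n\to\infty$ and then $a\to0$ proves (13).

Write $n=n_j$ and $b_n(\theta)=\mu(B(\theta,n^{-1/2}))$. By (3) and (13), we may pass to a subsequence along which, for almost every $\theta$,
$$D_m(\theta)-V_m\to0,\qquad\frac1{b_n(\theta)}\int_{B(\theta,R/\sqrt n)}|D_m-V_m|\,d\mu\to0 .\tag{14}$$
Here $m=\lfloor n/t\rfloor$, and $t$ and $R$ range over all positive rationals.

Summing (3) over dyadic $R$ shows that
$$M_n(\theta)=\sup_{R\ge1}\frac{\mu(B(\theta,R/\sqrt n))}{R^{k+1}b_n(\theta)}$$
has bounded mean. For large $M$, the sets $A_j\cap\{M_{n_j}\le M\}$ have measure at least $\delta/2$, and so does their limit superior. Choose $\theta$ in the latter that satisfies (14) and is a density point of its piece. Along a further subsequence, $\theta\in A_j$ and $\mu_{\theta,n}/b_n(\theta)\Rightarrow\nu'\neq0$.

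Lemma 1 with $\theta_j=\theta$ gives $V_m+\log b_n(\theta)\to u_t(0;\nu')$. If $x\in\operatorname{supp}\nu'$, then (14) provides points $\theta_j$ in the piece with $h_{\theta,n}(\theta_j)\to x$ and $D_m(\theta_j)-V_m\to0$. A second application of Lemma 1 gives $u_t(x;\nu')=u_t(0;\nu')$. By continuity this holds for all $t>0$.

Thus $\nu'$ is an equalizer, and its support contains 0 by Lemma 2. The required limit is $\nu=e^{u_1(0;\nu')}\nu'$. The formula for $v$ extends to all $t$ and $m_j$, because $V_n$ is monotone and $v$ is continuous. □

We can now prove the two main results.

**Theorem 1** *Let $\mu$ be asymptotically least favorable.*

*(i) The distance from $e^{V_n}\mu_{\theta,n}$ to the compact class $\mathcal E$ tends to zero in $\mu$-probability. Every member of $\mathcal E$ is a constant multiple of an integer-dimensional Hausdorff measure on a real analytic set.*

*(ii) If $V_n=\frac s2\log n+O(1)$, then $s$ is an integer.*

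*(iii) If $V_{2n}-V_n$ converges, its limit is $\frac d2\log2$ for an integer $d$, and the distance from $e^{V_n}\mu_{\theta,n}$ to $\mathcal F_d$ tends to zero in $\mu$-probability. In particular, if $\omega_d$ is the volume of the unit $d$-ball, then in $\mu$-probability*
$$e^{V_n}\,\mu\{\eta:n(\eta-\theta)^\top J_\theta(\eta-\theta)\le1\}\to\omega_d(2\pi e)^{-d/2}.$$

Proof: For (i), apply Lemma 6 to the sets where the distance exceeds a fixed positive number, and use Lemma 2.

In case (ii), any limit from Lemma 6 has $v(t)=-\frac s2\log t+O(1)$. So $s$ is the integer $m$ of Lemma 2.

In case (iii), write the limit as $\frac s2\log2$. For any $\nu$ from Lemma 6, $v(t)+\frac s2\log t$ is periodic in $\log t$. By Lemma 2, $s$ is an integer $d$ and this periodic function converges as $t\to0$. It is therefore constant, and $\nu\in\mathcal E_d$.

Suppose that convergence to $\mathcal F_d$ fails. Then there are $\delta>0$, a sequence $n_j\to\infty$, and sets $B_j$ contained in one piece, such that
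$$\mu(B_j)\ge\delta,\qquad\phi(e^{V_{n_j}}\mu_{\eta,n_j})\ge\delta\quad(\eta\in B_j).$$
Choose $a,a'>0$ with $B(0,2a')\subseteq J_\theta^{1/2}B(0,a)\subseteq B(0,1)$ throughout the piece. By (5), there is $b>0$ with $\nu(B(0,a'))\ge b$ for all $\nu\in\mathcal E_d$. Put $\kappa=\delta/(2C_k)$ and $\epsilon=\min(\delta,\kappa b)$. Take $r$ from Lemma 5, and set $N_j=\lfloor r^2n_j\rfloor$.

Apply (3) with $\sigma=\mu|_{B_j}$ and $\tau=\mu$. On a set $A_j\subseteq B_j$ of measure at least $\delta/2$,
$$\mu\big(B_j\cap B(\theta,a/\sqrt{N_j})\big)\ge\kappa\,\mu\big(B(\theta,a/\sqrt{N_j})\big).$$
Lemma 6 gives a point $\theta$ and a subsequence with $\theta\in A_j$ and $e^{V_{N_j}}\mu_{\theta,N_j}\Rightarrow\nu\in\mathcal E_d$. The parts of these measures that come from $B_j\cap B(\theta,a/\sqrt{N_j})$ have a subsequential limit $\nu'\le\nu$. It is carried by $B(0,1)$ and has mass at least $\kappa b\ge\epsilon$.

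If $x\in\operatorname{supp}\nu'$, there are $\eta_j\in B_j$ with $h_{\theta,N_j}(\eta_j)\to x$. Since $J_{\eta_j}\to J_\theta$ and $e^{V_{n_j}-V_{N_j}}\to r^{-d}$, we have $e^{V_{n_j}}\mu_{\eta_j,n_j}\to\nu^{x,r}$. Hence $\phi(\nu^{x,r})\ge\epsilon$ on $\operatorname{supp}\nu'$, contrary to Lemma 5. □

**Corollary 1** *Suppose that $\Theta$ has finitely many pieces and carries a prior $\sigma$ with $cr^s\le\sigma(B(\theta,r))\le Cr^s$ for all $\theta\in\Theta$ and $r\le1$. If $s$ is not an integer, then no prior is asymptotically least favorable.*

Proof: The uniform mixture over $n^{-1/2}$-nets of the pieces gives $V_n\le\frac s2\log n+C$. For the prior $\sigma$, Jensen's inequality and (4) give
$$D_n(\theta)\ge-2\log E\Big(\int\ell_\eta\,d\sigma\Big)^{1/2}\ge\frac s2\log n-C .$$
Now apply Theorem 1(ii). □

For example, the Bernoulli sources whose parameter lies in a middle-thirds Cantor subset of $[\frac13,\frac23]$ have no asymptotically least favorable prior.

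The second theorem assumes no optimality. Recall that $D_{n+1}(\theta)-D_n(\theta)$ is the relative entropy risk of the Bayes prediction of observation $n+1$. If it is asymptotic to $s/2n$, then condition (15) below holds.

**Theorem 2** *Let $\mu$ be any prior.*

*(i) For $\mu$-almost every $\theta$ the following is true. If, for some real $s$,*
$$D_{\lfloor\lambda n\rfloor}(\theta)-D_n(\theta)\to\frac s2\log\lambda\quad\text{for all }\lambda>1,\tag{15}$$
*then $s$ is an integer, and the distance from $e^{D_n(\theta)}\mu_{\theta,n}$ to $\mathcal F_s$ tends to zero.*

*(ii) Let $E$ be a Borel set with $\mu(E)>0$, and let $s$ be real. Then $D_n(\theta)-\frac s2\log n$ has a finite limit for $\mu$-almost every $\theta\in E$ if and only if $s$ is an integer $d$ and $\mu|_E$ is $d$-rectifiable. In that case (1) holds almost everywhere on $E$, with $w=d(\mu|_E)/d\mathcal J^d$.*

Proof: (i) Since $D_n$ is nondecreasing in $n$, the convergence in (15) is uniform for $1\le\lambda\le2$. Apply the theorems of Egorov and Lusin together with (G2). Almost every $\theta$ satisfying (15) is then a density point of a compact subset $K$ of its piece, on which $s$ is continuous and this convergence is uniform. Fix such a $\theta$, at which the second part of (G2) also holds. Put $\nu_n=e^{D_n(\theta)}\mu_{\theta,n}$.

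Jensen's inequality and (A2) give $D_m(\theta)\le C-\log\mu(K\cap B(\theta,m^{-1/2}))$. Hence $\mu(B(\theta,m^{-1/2}))\le Ce^{-D_m(\theta)}$. By (15), $D_n(\theta)-D_m(\theta)\le C+C\log(n/m)$ for $m\le n$. These two bounds show that the $\nu_n$ are uniformly tempered.

Let $\nu_{n_j}\Rightarrow\nu$. Lemma 1 gives $u_t(0;\nu)=-\frac s2\log t$, so $\nu\neq0$. For $x\in\operatorname{supp}\nu$, choose $\theta_j\in K$ with $h_{\theta,n_j}(\theta_j)\to x$. Lemma 1 and uniformity on $K$ give $u_t(x;\nu)=u_1(x;\nu)-\frac s2\log t$. Thus, for every $r$,
$$u_1(x;\nu)=u_1(x/r;\nu^r)-u_1(0;\nu^r).$$
By (2) at the origin, the $\nu^r$ are uniformly tempered and their limits are nonzero. So the right side tends to zero as $r\to\infty$. Therefore $u_1(x;\nu)=0$. By Lemma 2, $\nu\in\mathcal E_s$ and $s$ is an integer.

The measure $\nu$ has flat tangent measures at its regular points. By (G2), some subsequential limit of $\nu_n$ is therefore flat. Thus $\phi(\nu_{N_j})\to0$ for some $N_j\to\infty$.

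Suppose that $\limsup\phi(\nu_n)>\epsilon$, where $0<\epsilon<\epsilon_0$. Let $n_j$ be the first index after $N_j$ with $\phi(\nu_{n_j})\ge\epsilon$, and pass to a limit $\nu$ of $\nu_{n_j}$. Then $\phi(\nu)\ge\epsilon$. By (15), $\nu_{m_j}\to\nu^r$ whenever $n_j/m_j\to r^2$.

If $n_j/N_j$ has a bounded subsequence, then some $\nu^r$ is flat, and hence so is $\nu$. Otherwise $\phi(\nu^r)\le\epsilon$ for all $r>1$, and $\nu$ is flat by Lemma 4. Both cases contradict $\phi(\nu)\ge\epsilon$.

(ii) Suppose that the limit exists. Then (15) holds, so by (i), $s$ is an integer $d$ and almost everywhere on $E$ all tangent measures are multiples of Lebesgue measure on $d$-planes. Since $e^{D_n(\theta)}/n^{d/2}$ has a positive finite limit, (i) also shows that $\mu(B(\theta,r))/r^d$ is bounded above and below as $r\to0$. At density points of $E$, these properties pass to $\mu|_E$. It is therefore rectifiable by (G3).

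Conversely, let $\mu|_E$ be $d$-rectifiable. On each piece it is carried by countably many $C^1$ submanifolds of dimension $d$, on which $\mathcal J^d$ is the Fisher volume. By differentiation of measures, for almost every $\theta\in E$ there is a $d$-plane $T$ with
$$n^{d/2}\mu_{\theta,n}\Rightarrow w(\theta)\,\mathcal H^d|_T .$$
Lemma 1 with $x=0$ and $t=1$ gives (1). □

In particular, suppose that for a constant $c_0$ we have $D_n(\theta)=\frac s2\log\frac n{2\pi e}+c_0+o(1)$ almost everywhere. Then $s$ is an integer, and $\mu$ is exactly Jeffreys' prior on a rectifiable set of Jeffreys measure $e^{c_0}$.

## 4 Discussion

The direct half of Theorem 2(ii) is the expected extension of [3]. Rectifiable measures have already been used as a setting for entropy and source coding in [12]. The new content here is necessity: within a smooth model or on a finite alphabet, the expansion (1) has no fractal version, and an asymptotically least favorable prior cannot be locally fractal.

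Some assumption of this kind is needed. Let $\theta$ be an infinite binary sequence, and let each observation be an initial segment of $\theta$ whose length is at least $i$ with probability $a^i$. Given the lengths, the information is at most the longest length times $\log2$, with equality for the uniform prior. That prior is thus least favorable for every $n$, and
$$V_n=\frac{\log2}{\log(1/a)}\log n+O(1).$$
So every positive dimension occurs once the alphabet is countably infinite. Our results do not settle Haussler's question for infinite-dimensional classes such as those in [10].

We have not classified the equalizers. The class $\mathcal E$ contains curved examples, such as suitably normalized uniform measures on spheres. We do not know whether $\mathcal E_d$ has any nonflat members. Lemma 4 only separates such members from the flat ones at large scales, which is enough for both theorems. It would also be useful to know which convex infinite-dimensional families have an asymptotically least favorable prior.
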